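# Network Revenue Management with Limited Switches: Sharp Dependence on the Number of Prices, the Switching Budget and the Inventory

Claude

*Autonomous unpublished manuscript*

A retailer who may change prices only $s$ times has to learn demand from very few visits to each price. For price-based network revenue management, Simchi-Levi, Xu and Zhao determined the optimal regret up to logarithmic factors in the horizon $T$, when the number $K$ of price vectors is fixed and inventory is proportional to $T$. They left the order in $K$ open.

We determine this order for inventory $B$ that may be far smaller than $T$. Suppose the switching budget pays for $\nu$ full passes over the prices and a final selling plan, and is $g$ switches short of paying for another pass. When the attainable revenue is of order $B$, the optimal regret is
$$\frac gK\,g^{\alpha_\nu}B^{1-\alpha_\nu}+K^{\alpha_{\nu+1}}B^{1-\alpha_{\nu+1}},\qquad \alpha_\nu=\frac{2^\nu-1}{2^{\nu+1}-1},$$
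up to a factor $O(\sqrt{\log K})$ for any fixed number of resources. Neither bound contains a logarithm of $T$ or $B$. The upper bound improves the previous one by a factor of up to $K^{1+\alpha_\nu}$, and it also holds for bandits with knapsacks.

## 1. Introduction

We consider a firm that sells products made from $m$ non-replenishable resources over $T$ periods. In each period it posts one of $K$ price vectors. It does not know the demand distributions, and it may change the posted vector at most $s$ times.

Simchi-Levi, Xu and Zhao (2019) introduced this problem. Their main result (Theorems 3 and 4) is that the optimal regret is $\tilde\Theta(T^{1/(2-2^{-\nu})})$, where $\nu=\lfloor (s-m-1)/(K-1)\rfloor$. The journal version (Simchi-Levi, Xu and Zhao 2025) contains the strongest bounds we know of. They assume inventory of order $T$, lose logarithmic factors in $T$, and do not match in $K$. That paper poses tight orders in the numbers of price vectors, resources and products as an open direction.

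The order in $K$ matters to a firm choosing its switching budget. The exponent of $T$ is constant over $K-1$ consecutive values of $s$, which suggests that most switches have no value. We show that they do have value, and we quantify it.

### 1.1. Models Considered

We use the model of Simchi-Levi et al. (2019): finitely many price vectors, independent time-homogeneous demand, a hard limit on switches, and a sale that ends at the first stock-out.

**1.1.1. Asymptotic regime.** Our bounds are non-asymptotic. Units are chosen so that one period's revenue, and one period's consumption of each resource, are at most 1. The number of products enters the upper bound only through this choice. With inventories $B_1,\dots,B_m$, put $B=\min\{T,B_1,\dots,B_m\}\ge1$. We place no lower bound on $B/T$.

**1.1.2. Optimality Notion.** Regret is the worst-case expected revenue loss against the best $s$-switch policy that knows the distributions. We prove the upper bound against the value $J$ of the deterministic linear program, so our results also hold against a clairvoyant with unlimited switches.

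### 1.2. Main Results

Let $m\ge1$, $K\ge2$, $D=m+1$ and $h=\min\{D,K-1\}$. Every budget $s\ge h$ can be written uniquely as
$$s=(\nu+1)(K-1)+h-g,\qquad \nu\ge0,\quad 1\le g\le K-1.\tag{1}$$
For $K\ge m+2$, this $\nu$ is the one above. Define
$$\alpha_\nu=1-\frac1{2-2^{-\nu}},\qquad \Psi(b)=\frac gK\Big(\frac gb\Big)^{\alpha_\nu}+\Big(\frac Kb\Big)^{\alpha_{\nu+1}}.$$

Theorem 1 gives an $s$-switch policy with regret
$$O\big(\sqrt{D\log (KD)}\,(J+B)\,\Psi(B)\big).$$
Theorem 2 shows that every $s$-switch policy has regret $\Omega(B\Psi(B))$ on instances with $J\le B$ and only $m+1$ products. Its constant depends only on $m$, and is absolute when $K\ge4D^3$.

These theorems improve the earlier ones in three ways.

1. **The order in $K$ is settled for every $s\ge h$.** The earlier upper bound is $\tilde O(K^{\alpha_\nu}T^{1-\alpha_\nu})$ whatever the value of $g$. It is not optimal when $g\ll K$.
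2. **The logarithms of $T$ are removed.** For fixed $K$ and $m$ under linear scaling, the optimal regret is $\Theta(T^{1/(2-2^{-\nu})})$, with constants independent of $s$.
3. **Linear scaling is not needed.** The inventory takes the place of the horizon in the rate.

We do not settle the exact order in $m$, or whether the factor $\sqrt{\log K}$ can be removed.

### 1.3. Other Related Literature

Without a switching constraint, see Gallego and van Ryzin (1997) for known demand, and Besbes and Zeevi (2012), Badanidiyuru et al. (2013) and Ferreira et al. (2018) for unknown demand. The factor $J+B$ in our bound parallels the bounds of Badanidiyuru et al. The doubly exponential schedules behind $\alpha_\nu$ come from batched bandits (Perchet et al. 2016, Gao et al. 2019).

The closest work in technique is Simchi-Levi and Xu (2023). For bandits without resources they prove, up to logarithmic factors in $K$ and $T$, the rate $T\Psi(T)$ with $h=1$. We take two ideas from them. One is to leave a random set of actions out of the last pass. The other is to prove lower bounds by tracking partial cover times and averaging a change of measure over rare events.

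Their policy eliminates individual actions, which fails under resource constraints. Badanidiyuru et al. (2013) and Simchi-Levi et al. (2025) instead explore each action through a plausibly optimal mixture that uses it as much as possible. We keep that principle but evaluate mixtures pessimistically. The cost of exploring then depends only on the uncertainty along one optimal solution, and a small random set of actions carries little of that solution.

Our exploration program is a resource-constrained form of inverse-gap weighting and its log-barrier version (Abe and Long 1999, Foster et al. 2020). We avoid $\log T$ by integrating over failures of the confidence bounds, as Audibert and Bubeck (2009) do for ordinary bandits.

### 1.4. Mathematical Notations

We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$, and we call price vectors *arms*. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Put $\ell=8\ln(KD)$. For $a,z\ge0$ we use
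$$(a+z)^2\le(1+t)\Big(a^2+\frac{z^2}t\Big)\ \ (t>0),\qquad ((a-z)^+)^2\ge(1-t)\Big(a^2-\frac{z^2}t\Big)\ \ (0<t\le1).\tag{2}$$
If $S$ is a sum of independent $[0,1]$-valued variables, then
$$\Pr\big(|\sqrt S-\sqrt{\mathbb ES}|\ge z\big)\le2e^{-z^2}.\tag{3}$$
This follows from the Chernoff bound, because $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$.

## 2. Known Demand Distributions

### 2.1. Definition of Problems

Posting arm $k$ generates a demand vector, independently across periods. The firm observes it, together with the resulting revenue and consumption. The sale stops in the first period in which the cumulative consumption of some resource exceeds its inventory. That period's revenue is not collected.

Our upper bound uses only that the revenue and the $m$ consumptions form a vector in $[0,1]^{m+1}$ whose law depends on the arm. It therefore covers bandits with knapsacks.

Multiply the consumption of resource $i$ by $B/B_i$, and treat time as resource $0$, consumed at rate $B/T$. There are now $D$ resources, each with inventory $B$. Let $r_k$ and $c_{ik}$ be the mean revenue and mean consumption of arm $k$. The deterministic linear program is
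$$J=\max\{r\cdot x:\ c_i\cdot x\le B\ \ (0\le i\le m),\ x\ge0\}.\tag{4}$$
Counting its last period, a policy consumes at most $B+1$ of each resource. By Wald's identity, its expected revenue $\mathrm{Rev}$ is at most $(1+1/B)J$.

### 2.2. Static Control with Quotas

When arms are posted one after another, a small overrun by an early arm can end the sale. We prevent this with quotas. A *block* of arm $k$ with quotas $(Q_i)$ posts $k$ until its consumption of some resource $i$ within the block reaches $Q_i$. A block consumes at most $Q_i+1$ of resource $i$. If its length is $\tau$, its expected revenue is $r_k\mathbb E\tau$.

**Lemma 1.** *Let $y,H>0$, and suppose $Q_i\ge yc_{ik}+H$ for all $i$. Then $\mathbb E\tau\ge y(1-\ln(eD)/H)$. If $H\ge\max\{2,\ln D\}$, then also $\mathbb E[1/\tau]\le2e/y$.*

**Proof of Lemma 1.** Let $0<v<1$, and let $S$ be the consumption of resource $i$ in $\lfloor vy\rfloor$ periods. Then
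$$\mathbb E v^{-S}\le e^{yc_{ik}(1-v)}\le v^{-yc_{ik}}.$$
Markov's inequality and a union bound give $\Pr(\tau\le vy)\le(v/v_0)^H$, where $v_0=D^{-1/H}$. Integrating gives $\mathbb E\tau\ge yv_0H/(H+1)$ and, for $H>1$, $\mathbb E[y/\tau]\le H/((H-1)v_0)$. Both claims follow. □

## 3. Unknown Demand Distributions

### 3.1. Definition of Problems

Let $\Phi[s]$ be the set of non-anticipating, possibly randomized policies that do not know the demand distributions and make at most $s$ switches almost surely. Let $\pi_s^*$ be the best $s$-switch policy that knows the distributions. The regret of $\phi\in\Phi[s]$ on a class of instances is the supremum of $\mathrm{Rev}(\pi_s^*)-\mathrm{Rev}(\phi)$ over that class.

### 3.2. Upper Bounds

**Theorem 1.** *For every $s\ge h$ there is a policy $\phi\in\Phi[s]$ such that, on every instance,*
$$J-\mathrm{Rev}(\phi)\le C(J+B)\min\left\{\Psi\Big(\frac B{D\ell}\Big),\ \Big(\frac{K\ell\min\{D,T/B\}}B\Big)^{\alpha_\nu}\right\}.$$

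The policy does not need to know $J$. The first entry of the minimum is at most $\sqrt{D\ell}\,\Psi(B)$. The second recovers the earlier rate under linear scaling, with no $\log T$ and no polynomial factor in $m$.

#### 3.2.1. Records, tables and plans

A *record* of arm $k$ consists of $N$ fresh samples and a *ceiling* $\bar\theta>0$, both fixed before sampling. If the samples have total revenue $S_r$ and total consumptions $S_i$, set
$$\bar c_{ik}=\frac{(\sqrt{S_i}+\sqrt\ell)^2+\ell/\bar\theta}N,\qquad \underline r_k=\frac{\big[((\sqrt{S_r}-\sqrt\ell)^+)^2-\ell/\bar\theta\big]^+}N.$$
Let $Z$ be the largest of the $D+1$ deviations $|\sqrt S-\sqrt{\mathbb ES}|$. The *slack* of the record is
$$\xi=\bar\theta\,(Z^2/\ell)\,1\{Z^2>\ell\}.$$
It is used only in the analysis.

By (3), $\mathbb EZ^2\le\ell$ and $\mathbb E[(Z^2/\ell)^2;Z^2>\ell]\le4(D+1)e^{-\ell}\le K^{-8}/20$. Hence, if $\xi$ is the largest slack among at most $K$ records with ceilings at most $2K^2\varepsilon$, where $\varepsilon\le1$, then
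$$\mathbb E\xi\le\varepsilon,\qquad\mathbb E\xi^2\le\varepsilon.\tag{5}$$

**Lemma 2.** *For every record and every $\theta\in(0,\bar\theta]$,*
$$c_{ik}\le(1+\xi)\bar c_{ik},\qquad r_k\ge(1-\xi)\underline r_k,$$
$$\bar c_{ik}\le(1+\theta+\xi)\Big(c_{ik}+\frac{5\ell}{\theta N}\Big),\qquad \underline r_k\ge\frac{r_k}{1+\theta+\xi}-\frac{5\ell}{\theta N}.$$

**Proof of Lemma 2.** The first line is immediate if $Z^2\le\ell$. Otherwise $Z^2/\xi=\ell/\bar\theta$. Then (2) with $t=\xi$ gives $Nc_{ik}\le(1+\xi)(S_i+\ell/\bar\theta)$ and, if $\xi\le1$, $Nr_k\ge(1-\xi)(S_r-\ell/\bar\theta)^+$. For $\xi>1$ the revenue inequality is trivial.

For the second line take $t=\theta+\xi$. In both cases $(Z+\sqrt\ell)^2/t\le4\ell/\theta$. Now apply (2) to
$$\sqrt{S_i}+\sqrt\ell\le\sqrt{Nc_{ik}}+(Z+\sqrt\ell),\qquad \sqrt{Nr_k}\le(\sqrt{S_r}-\sqrt\ell)^++(Z+\sqrt\ell).\quad\square$$

A *table* is a nonempty collection of records, at most one per arm. For $x\ge0$ supported on the arms of the table, define the *load* $\|x\|$ and the *estimated loss* $\Lambda(x)$ by
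$$\|x\|=\max_i\bar c_i\cdot x,\qquad\hat\gamma=\max_{x\ne0}\frac{\underline r\cdot x}{\|x\|},\qquad\Lambda(x)=\frac{\hat\gamma\|x\|-\underline r\cdot x}{1+\hat\gamma}\in[0,\|x\|].$$
Given a set $A$ of arms of the table, a *tolerance* $\lambda\in(0,1]$ and an *allowance* $b>0$, the *plan for $A$* solves
$$\max_{x\ge0}\ \sum_{k\in A}\ln x_k\quad\text{s.t.}\quad F(x):=\lambda\|x\|+\Lambda(x)\le b.\tag{6}$$
This is a concave program with $D$ linear constraints.

For the analysis, assume $J>0$ and put $\gamma=J/B$. Fix an optimal solution $x^*$ of (4) whose support $\mathcal S$ has at most $D$ arms. Let $w_k=r_kx_k^*/J$, and write $w(G)=\sum_{k\in G}w_k$. Given positive numbers $\theta_k$ not exceeding the ceilings, the *width* of a table is
$$W=\sum_{k\text{ in the table}}\Big(\theta_kw_k+\frac{\ell x_k^*}{\theta_kN_kB}\Big)+\sum_{k\text{ not in the table}}w_k.$$
Only arms of $\mathcal S$ contribute. The slack $\xi$ of a table is the largest slack of its records, and its *error* is $\eta=W+\xi$.

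**Lemma 3.** *(a) Every $x\ge0$ supported on the table satisfies*
$$r\cdot x\ge\gamma\|x\|-20(1+\gamma)\big(\eta\|x\|+\Lambda(x)\big).$$
*(b) If $\theta_k\le1$ for all $k\in A$, the plan $x$ for $A$ satisfies*
$$\sum_{k\in A}\frac{x^*_k}{x_kB}\le\frac{33|A|(2+\xi)(\lambda+\eta)}b.$$

**Proof of Lemma 3.** Let $\tilde x_k=x_k^*/(1+\theta_k+\xi)$ on the arms of the table, and $\tilde x_k=0$ elsewhere. The second line of Lemma 2, with $(1+t)^{-2}\ge1-2t$, gives
$$\|\tilde x\|\le B(1+5\eta),\qquad\underline r\cdot\tilde x\ge J-5(J+B)\eta.\tag{7}$$
If $\eta\ge1/20$, then (a) is trivial and $\Lambda(\tilde x)\le\|\tilde x\|\le25B\eta$.

Suppose $\eta<1/20$. By (7), $\hat\gamma\ge\gamma-10(1+\gamma)\eta$. By the first line of Lemma 2,
$$(1-\xi)\,\underline r\cdot x\le r\cdot x\le\gamma\max_ic_i\cdot x\le\gamma(1+\xi)\|x\|,$$
so $\hat\gamma\le\gamma(1+3\eta)$. In particular $1+\hat\gamma$ is within a factor 2 of $1+\gamma$. Part (a) now follows from $r\cdot x\ge(1-\xi)(\hat\gamma\|x\|-(1+\hat\gamma)\Lambda(x))$. Also,
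$$\Lambda(\tilde x)\le\frac{J(1+3\eta)(1+5\eta)-J+5(J+B)\eta}{(1+\gamma)/2}\le28B\eta.$$

In both cases $F(\tilde x)\le33B(\lambda+\eta)$. Part (b) is trivial if $\tilde x=0$. Otherwise $b\tilde x/F(\tilde x)$ is feasible in (6), and first-order optimality gives $\sum_{k\in A}\tilde x_k/x_k\le|A|F(\tilde x)/b$. Finally, $x_k^*\le(2+\xi)\tilde x_k$ on $A$. □

#### 3.2.2. The policy

The policy takes as input integers $\nu\ge0$ and $0\le g\le K-1$, and a number $\omega\ge\min\{D,T/B\}$. We require $\omega=D$ if $g\ge1$. Put
$$p=\frac gK,\qquad\kappa=\frac{K\omega\ell}B,\qquad\rho=p(p\kappa)^{\alpha_\nu}+\kappa^{\alpha_{\nu+1}}.$$
For now assume, with $\rho_0$ a small absolute constant, that
$$\rho\le\rho_0,\qquad\nu\le\lceil\log_2(1/\kappa)\rceil.\tag{8}$$
Then $\kappa\le\rho^2$.

**Tails.** Order the arms uniformly at random. For $j\in[\nu+1]$, the *tail* $G_j$ consists of the first $\min\{K,g+\nu+1-j\}$ arms. If $g=0$, all tails are empty instead. For $0\le j\le\nu$, put $p_j=|G_{j+1}|/K$, so that $p_j\le2^{\nu-j}p$.

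**Passes.** Pass $j\le\nu$ visits every arm once, taking those outside $G_j$ first. Pass $\nu+1$ visits only the arms outside $G_{\nu+1}$. Each pass starts at the arm where the preceding pass ended.

Such visiting orders clearly exist when $g=0$. For $g\ge1$, build them backwards, starting pass $j$ at arm number $|G_j|+1$ whenever $|G_j|<K$. In that case pass $j+1$ starts at arm number $|G_j|$, which lies in $G_j$ and can end pass $j$. If $|G_j|=K$, pass $j$ can end anywhere.

**Tolerances and allowances.** With $L=400$ and $C_0=1200$, define
$$\bar\delta_j=\max\{\rho,(\kappa/\rho)^{1-2^{-j}}\},\qquad\delta_j=\min\{1,16^{\nu+1-j}L\bar\delta_j\}\qquad(0\le j\le\nu+1),$$
$$\bar\varepsilon_j=\max\{\bar\delta_{j+1},p(p^2\kappa/\rho)^{1-2^{-j}}\},\qquad\varepsilon_j=\min\{1,16^{\nu-j}L\bar\varepsilon_j\}\qquad(0\le j\le\nu),$$
$$b_j=C_0K\omega\ell\,\frac{\delta_{j-1}}{\delta_j^2}\quad(j\in[\nu+1]),\qquad b_j'=C_0D\ell\,p_j^2\,\frac{\varepsilon_{j-1}}{\varepsilon_j^2}\quad(j\in[\nu]).$$
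The $\delta_j$ are nonincreasing with $\delta_0=1$, and we have $\delta_{j+1}\le\varepsilon_j$ and $p_0\le\varepsilon_0$. All tolerances are at least $L\rho$. The definition of $\rho$ gives $\delta_{\nu+1}=\varepsilon_\nu=L\rho$.

We now bound the total allowance. Checking each entry of the maxima gives $\kappa\bar\delta_{j-1}/\bar\delta_j^2\le\rho$ and $\kappa p^3\bar\varepsilon_{j-1}/\bar\varepsilon_j^2\le\rho$. Treating separately the indices where the minimum equals 1, we obtain
$$\frac{b_j}{C_0B}\le\frac{16^{j-\nu}\rho}L+\kappa,\qquad\frac{Kp_jb_j'}{C_0B}\le\frac{16\cdot2^{j-\nu}\rho}L+\kappa.$$
By (8), $(2\nu+1)\kappa\le\sqrt\kappa/L\le\rho/L$ when $\rho_0$ is small. Therefore
$$\sum_jb_j+\sum_jKp_jb_j'\le\frac{51C_0\rho B}L\le\frac{L\rho B}2.\tag{9}$$
A plan has load at most $b/\lambda$. So the exploration plans below have total load at most $B/2$.

**Algorithm 1: Pessimistic Planning with Random Tails**

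*Exploration.* For $j=1,\dots,\nu+1$, run pass $j$ as follows.

1. If $j\ge2$, take the table of all main records of pass $j-1$. Compute the plan $x$ for $[K]$ with tolerance $\delta_{j-1}$ and allowance $b_j$. Set $N_{j,k}=\lceil x_k\rceil$.
2. At each arm $k$ visited in the pass:
   - (a) If $j=1$, run a *pilot* block with all quotas equal to $b_1/K$. Let $N_{1,k}$ be its length.
   - (b) Post $k$ for $N_{j,k}$ further periods. These form its *main record*, with ceiling $\delta_j$.
   - (c) If $j\le\nu$ and $k\in G_{j+1}$, form a table $\mathcal T_{j,k}$. It holds this pass's main records for $k$ and for the arms outside $G_j$. For the other arms of $G_j$ it holds the extra records of pass $j-1$ (none if $j=1$). Compute the plan $x$ for $\{k\}$ with tolerance $\varepsilon_{j-1}$ and allowance $b_j'$. Post $k$ for $\lceil x_k\rceil$ further periods. These form its *extra record*, with ceiling $2K^2\varepsilon_j$.

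*Exploitation.*

3. The *final table* holds the main records of pass $\nu+1$ outside $G_{\nu+1}$, and the extra records of pass $\nu$ inside it (none if $\nu=0$). Choose a *final plan* on this table with $\Lambda=0$, scaled so that the loads of all plans sum to $B$.
4. For a plan $a$ and an arm $k$ of its table, write $z=(a,k)$ and $x_z=x^a_k$, and let $\bar c_{iz}$ be the estimate in that table. Call $z$ *served* if step 2 posted $k$ for $\lceil x_z\rceil$ periods on account of plan $a$. Otherwise call it *open*. Draw a random vertex $X$ of the polytope
$$\Big\{X\ge0:\ \sum_{z\text{ open}}\bar c_{iz}X_z=\sum_{z\text{ open}}\bar c_{iz}x_z\ \text{ for all }i\Big\}$$
whose mean is $(x_z)_{z\text{ open}}$.
5. Put $H=\ell/\rho$ and $\sigma=(1-2Y/B-4\rho)^+$, where
$$Y=\max_i\Big(\text{consumption of resource $i$ so far}-\sum_{z\text{ served}}\bar c_{iz}x_z\Big)^+.$$
If $\sigma>0$, run one block for each $z$ with $X_z>0$, with quotas $\sigma\bar c_{iz}X_z+H$. Run blocks of the same arm consecutively, beginning with any blocks of the current arm. Afterwards keep the last price.

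The polytope in step 4 is bounded because all $\bar c_{iz}$ are positive, so the random vertex exists. It has at most $D$ positive entries, and step 5 uses at most $h$ switches. The algorithm thus makes at most $(\nu+1)(K-1)-g+h$ switches.

#### 3.2.3. Analysis

We analyze exploration as if it continued through a stock-out; the revenue bound below accounts for that event. Give every pilot and every record its own independent tape of samples, as in Slivkins (2019). Define the main records of pass $\nu+1$ also for the arms that it skips. The main records are then independent of the random order.

**Lemma 4.** *Assign tolerance $L\rho$ to the final plan. The numbers $\theta_k$ can be chosen so that the table of each plan $a$ has error $\eta_a\le\bar\eta_a$, where $\mathbb E\bar\eta_a\le15\lambda_a$ and $\lambda_a$ is the plan's tolerance. The plans of step 2(c) in one pass share the same $\bar\eta_a$.*

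**Proof of Lemma 4.** Use $\theta=\delta_j$ for the main records of pass $j$. Let $W_j$ and $\xi_j$ be the width and slack of the table they form. For the extra records of pass $j$, use $\theta=t_j\varepsilon_j$, where
$$t_j=\frac1{p_j}+\frac{I_jn_j}{Dp_j^2}\le2K^2,\qquad n_j=|\mathcal S\cap G_{j+1}|,\qquad I_j=1\{|\mathcal S\cap G_j|\ge2\}.$$
Let $V_j$ be the total contribution of these records to the width, and $\xi_j'$ their largest slack. Put $V_0=w(G_1)$ and $\xi'_0=0$. If $g=0$, all $V_j$ and $\xi'_j$ are zero.

Condition on the order, the pilots, the main tapes of passes before $j$, and the extra tapes of passes before $j-1$. This fixes the sample sizes of the main records of pass $j$ and of the extra records of pass $j-1$. It therefore fixes $W_j$ and $V_{j-1}$. Under this conditioning, (5) holds for $\xi_j$ with $\varepsilon=\delta_j$, and for $\xi_{j-1}'$ with $\varepsilon=\varepsilon_{j-1}$.

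*Main records.* We show by induction that $\mathbb EW_j\le2\delta_j$. Put $c_k^{\max}=\max_ic_{ik}$. Lemma 1, with $H=b_1/(2K)$ and $y=H/c_k^{\max}$, gives $\mathbb E[1/N_{1,k}]\le4eKc_k^{\max}/b_1$. Also $\sum_kx_k^*c_k^{\max}\le\min\{DB,T\}\le\omega B$. Hence $\mathbb EW_1\le\delta_1(1+4e/C_0)$.

For $j\ge2$, Lemma 3(b) gives
$$\mathbb EW_j\le\delta_j+\frac{33K\ell}{\delta_jb_j}\,\mathbb E\big[(2+\xi_{j-1})(\delta_{j-1}+W_{j-1}+\xi_{j-1})\big]\le\delta_j+\frac{396K\ell\,\delta_{j-1}}{\delta_jb_j}\le2\delta_j.$$

*Extra records.* Let $u_j=\mathbb E[V_j\mid\text{order}]/\varepsilon_j$. Fix $k\in\mathcal S\cap G_{j+1}$. The table $\mathcal T_{j,k}$ has slack at most $\xi=\max\{\xi_j,\xi_{j-1}'\}$. Its width is at most $W_j+I_jV_{j-1}$, because when $I_j=0$ it uses main records for all of $\mathcal S$. Since $\delta_j\le\varepsilon_{j-1}\le1$,
$$\mathbb E\big[(2+\xi)(\varepsilon_{j-1}+W_j+I_jV_{j-1}+\xi)\mid\text{order}\big]\le18\varepsilon_{j-1}(1+I_ju_{j-1}).$$
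Apply Lemma 3(b) to each of the $n_j$ such arms. As $33\cdot18\le C_0/2$,
$$u_j\le t_jw(G_{j+1})+\frac{n_j(1+I_ju_{j-1})}{2Dp_j^2t_j}\le t_jw(G_{j+1})+\frac{n_j}{2Dp_j}+\frac{u_{j-1}}2.\tag{10}$$

We have $\mathbb Ew(G_{j+1})=p_j$ and $\mathbb En_j\le Dp_j$. For $k\in\mathcal S\cap G_{j+1}$ we have $I_jn_j\le2|(\mathcal S\cap G_j)\setminus\{k\}|$. Therefore
$$\mathbb E[I_jn_jw(G_{j+1})]\le2\sum_{k,l\in\mathcal S,\ k\ne l}w_k\Pr(k\in G_{j+1},\,l\in G_j)\le2Dp_j\frac{|G_j|-1}{K-1}\le4Dp_j^2.$$
Taking expectations in (10) gives $\mathbb Eu_j\le11/2+\mathbb Eu_{j-1}/2$. Since $\mathbb Eu_0=p_0/\varepsilon_0\le1$, we get $\mathbb Eu_j\le11$ for all $j$.

For the plan in step 1 of pass $j$, take $\bar\eta=W_{j-1}+\xi_{j-1}$. For the plans in step 2(c) of pass $j$, and for the final plan with $j=\nu+1$, take $\bar\eta=W_j+V_{j-1}+\xi_j+\xi'_{j-1}$. □

**Proof of Theorem 1.** We first show that, under (8), Algorithm 1 satisfies
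$$J-\mathrm{Rev}\le C(J+B)\rho.\tag{11}$$
Assign allowance $L\rho B$ to the final plan, so that it too satisfies the constraint in (6). Write $b_a$ for the allowance of plan $a$ and $\xi_a$ for the slack of its table. For a served pair $z=(a,k)$, let $Z_z$ be the deviation of the record it produced. Define
$$E_1=\sum_ab_a\Big(1+\frac{\eta_a}{\lambda_a}\Big),\qquad E_2=\sum_{z=(a,k)\text{ served}}\Big(1+\frac{Z_z^2}{\lambda_a}\Big).$$
Lemma 4 and (9) give $\mathbb EE_1\le C\rho B$. Pass $j$ has at most $2K$ served pairs, each with tolerance at least $\delta_j$, and $b_j\ge K\ell/\delta_j$. Hence $\mathbb EE_2\le4\sum_jb_j\le C\rho B$.

*Step 1: the overrun $Y$.* The pilots consume at most $b_1+K$ of each resource. A main record of pass 1 consumes at most $2N_{1,k}c_k^{\max}+2Z^2$ of each resource, and Wald's identity gives $c_k^{\max}\mathbb EN_{1,k}\le b_1/K+1$. So pass 1 contributes at most $Cb_1$ to $\mathbb EY$.

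For a served pair $z=(a,k)$, inequality (2) and Lemma 2 bound its consumption of resource $i$ by
$$(1+\lambda_a)\big((1+\xi_a)\bar c_{iz}x_z+1+Z_z^2/\lambda_a\big).$$
This exceeds $\bar c_{iz}x_z$ by at most $(\lambda_a+2\xi_a)\bar c_{iz}x_z+2(1+Z_z^2/\lambda_a)$. Since $\|x^a\|\le b_a/\lambda_a$, these excesses sum to at most $2E_1+2E_2$. Thus $\mathbb EY\le C\rho B$.

*Step 2: feasibility.* Let $U_i=B-\sum_{z\text{ served}}\bar c_{iz}x_z$. Then $U_i\ge B/2$ and $\sum_{z\text{ open}}\bar c_{iz}X_z\le U_i$. At least $U_i-Y$ of resource $i$ remains after exploration.

There are at most $D$ blocks. If $g=0$ there are at most $K$, since only the final plan has open pairs. In either case there are at most $K\omega$ blocks, and $K\omega(H+1)\le2\kappa B/\rho\le2\rho B$. If $\sigma>0$, the blocks therefore consume at most
$$\sigma U_i+2\rho B\le U_i-Y$$
of resource $i$. So when $\sigma>0$, no resource (including time) runs out before the last block ends.

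*Step 3: revenue.* Condition on the exploration and suppose $\sigma>0$. By (2), a served pair earns at least $(1-\lambda_a)r_kx_z-Z_z^2/\lambda_a$. For an open pair, apply Lemma 1 with $y=\sigma X_z/(1+\xi_a)$ and average over $X$. Its expected revenue is at least $\sigma(1-\rho)r_kx_z/(1+\xi_a)$. The conditional expected revenue is therefore at least
$$\sigma(1-\rho)\sum_a(1-\lambda_a-\xi_a)^+\,r\cdot x^a-E_2.$$
This bound holds trivially when $\sigma=0$.

By Lemma 3(a) and the constraint in (6), the $a$-th summand is at least $\gamma\|x^a\|-21(1+\gamma)b_a(1+\eta_a/\lambda_a)$. The loads sum to $B$, so the conditional expected revenue is at least
$$J-5\rho J-2\gamma Y-21(1+\gamma)E_1-E_2.$$
Taking expectations proves (11).

*Step 4: choice of inputs.* We remove assumption (8). If $\kappa<1$ and $\nu>\lceil\log_2(1/\kappa)\rceil$, replace $(\nu,g)$ by $(\lceil\log_2(1/\kappa)\rceil,0)$ and keep $\omega$. This uses no more switches. The new $\rho$ is at most $\kappa^{1/2-\kappa}\le2\sqrt\kappa$, hence at most twice the old one. If $\rho>\rho_0$, a constant price satisfies (11).

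The first bound of the theorem follows by taking $(\nu,g)$ from (1) and $\omega=D$. The second is trivial for $\nu=0$. For $\nu\ge1$ it follows from the inputs $(\nu-1,0)$ and $\omega=\min\{D,T/B\}$. □

### 3.3. Lower Bounds

**Theorem 2.** *There is an absolute constant $B_0$ with the following property. For all $m\ge1$ and $K\ge2$, there are a consumption matrix and $K$ distinct price vectors for $m+1$ products such that, whenever $s\ge h$, all inventories equal $B$, and $\max\{K,m,B_0\}\le B\le T/4$, every $\phi\in\Phi[s]$ satisfies*
$$\sup\,\{\mathrm{Rev}(\pi_s^*)-\mathrm{Rev}(\phi)\}\ge c_*B\Psi(B).$$
*The supremum is over independent Bernoulli demands with $J\le B$. The constant $c_*>0$ depends only on $m$, and is absolute if $K\ge4D^3$.*

Throughout this subsection, a starred constant has this same dependence.

#### 3.3.1. Reduction to a matrix game

Product $i\in[m]$ uses half a unit of resource $i$ and always has price $1/(4m)$. Product 0 uses half a unit of resource 1. Under arm $k$ its price is $1/(4m)+a_k$, where the $a_k\in[1/3,1/2]$ are distinct.

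Put $\mu=B/T$. Let $1\le d\le h$, and let $M\in[0,1/100]^{d\times K}$ have rows indexed by $0,\dots,d-1$. We associate with $M$ the means
$$r_k=\tfrac34\mu(1+M_{0k}),\qquad c_{ik}=\mu(1+M_{0k}-M_{ik})\ \ (i<d),\qquad c_{ik}=\tfrac34\mu\ \ (i\ge d).$$
They are produced by independent Bernoulli demands with parameters
$$q_{0k}=\frac1{a_k}\Big(r_k-\frac1{2m}\sum_{i=1}^mc_{ik}\Big),\qquad q_{1k}=2c_{1k}-q_{0k},\qquad q_{ik}=2c_{ik}\ \ (i\ge2).$$
All these parameters lie in $[\mu/3,2.02\mu]$, and $J\le B$.

We use the following matrices, with a parameter $0<\Delta\le1/100$.

- A *base matrix* is either $0$ or a matrix $M^S$. Here $S=(S_0,\dots,S_{d-1})$ lists distinct *special* arms, column $S_i$ is $\Delta/2$ times the $i$-th unit vector, and all other columns are zero.
- A *raised matrix* is obtained from a base matrix by replacing one zero column with $\Delta\mathbf 1$.

Changing a zero column to a raised or special column moves each demand parameter by $O(\mu\Delta)$. It moves at most three parameters, except that column $S_0$ moves at most $d+1$. Bernoulli laws satisfy $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$. So, for an absolute constant $C_1$, the divergence per period is at most
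$$C_1d\mu\Delta^2\ \text{ for column }S_0,\qquad C_1\mu\Delta^2\ \text{ for the other changes}.\tag{12}$$
Put $c_1=\min\{1/100,1/(2\sqrt{C_1})\}$.

Let $v(M)$ equal $0$ for the zero matrix, $\Delta/(2d)$ for $M^S$, and $\Delta$ for a raised matrix. In each case some probability vector $x$ with at most $d$ positive entries satisfies $Mx=v(M)\mathbf 1$.

Fix $\phi$. After the sale stops, let it keep its last arm and let demand continue to be generated. Let $N_k$ count the postings of arm $k$ over all $T$ periods, and define
$$\mathcal L=v(M)-\min_i\,(MN)_i/T,\qquad\mathcal R_d=\sup_M\mathbb E_M\mathcal L.$$
The supremum is over base and raised matrices with $d$ rows. Bounding the minimum by the average over rows shows that $\mathcal L\ge0$, and that
$$\mathcal L\ge\tfrac\Delta2(1-N_k/T)\quad\text{if column $k$ is raised}.\tag{13}$$

**Lemma 5.** *The regret of $\phi$ is at least $\frac34B\mathcal R_d-CD\sqrt B$. It is also at least $\frac34B\mathcal R_1-C$.*

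**Proof of Lemma 5.** Fix $i<d$. Under arm $k$, revenue minus $3/4$ of the consumption of resource $i$ has mean $\frac34\mu M_{ik}\ge0$. So the revenue of $\phi$ is at most
$$\tfrac34(B+1)+\tfrac34\mu(MN)_i+\zeta_i,$$
where $\zeta_i$ is a stopped martingale with mean zero and $\mathbb E\zeta_i^2\le2B$. We have $\mathbb E\max_i\zeta_i\le\sqrt{2dB}$, and this expectation is zero if $d=1$.

The vector $Tx$ is feasible in (4) and has value $\frac34B(1+v(M))$. The clairvoyant runs one block for each arm in its support, with quotas $\sigma Tx_kc_{ik}+\sqrt B$, where $\sigma=1-d(\sqrt B+1)/B$. If $\sigma>0$, this causes no stock-out and uses at most $d-1\le s$ switches. By Lemma 1 it earns at least $\frac34B(1+v(M))-CD\sqrt B$. That bound is trivial if $\sigma\le0$.

If $d=1$, the clairvoyant instead posts the single arm in the support throughout. By (3), a stock-out has probability at most $2me^{-B/60}$. Since $m\le B$, Wald's identity shows that it earns at least $\frac34B(1+v(M))-C$. □

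#### 3.3.2. The cost of skipping arms

For probability laws $P,P'$ and an event $E$, we have $(\sqrt{P(E)}-\sqrt{P'(E)})^2\le\mathrm{KL}(P\|P')$. Hence
$$P'(E)\ge\tfrac12P(E)-\mathrm{KL}(P\|P').\tag{14}$$

**Lemma 6.** *Let $M$ be a base matrix with parameter $\Delta$. Let $\tau$ be a random period such that $\{\tau\le u\}$ is determined by the arms posted up to period $u$. Let $0<2t\le t'\le1$. If $\tau\le tT$, let $U$ be the set of arms with zero column that are not posted in $[\tau,t'T]$; otherwise let $U=\emptyset$. If $\mathbb E_M|U|\ge y$ and $C_1Bt\Delta^2\le y/4$, then*
$$\mathcal R_d\ge\frac{\Delta t'y}{16K}.$$

**Proof of Lemma 6.** For a zero column $k$, let $P_k$ be the law when that column is raised. Stop the history when $k$ is first posted after period $tT$, before that period's demand is seen. The stopped history determines whether $k\in U$.

By the chain rule and (12), the divergence between its laws under $P_M$ and $P_k$ is at most $C_1\mu\Delta^2$ times the $P_M$-expected number of postings of $k$ up to period $tT$. These divergences sum to at most $C_1Bt\Delta^2$. By (14), $\sum_kP_k(k\in U)\ge y/4$, so some $k$ has $P_k(k\in U)\ge y/(4K)$. On that event $N_k\le T-t'T/2$, and (13) finishes the proof. □

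For integers $\nu\ge0$ and $1\le f\le K-1$, define
$$z=(f/B)^{\alpha_\nu},\qquad\Gamma=z\sqrt{B/f},\qquad t_j=64^{\nu+1-j}\,\Gamma^{2-2^{\nu+2-j}},\qquad\beta_j=2^{j-\nu-2}.$$
Let $\tau_0=1$. For $j\in[\nu]$, let $\tau_j$ be the first period $u\ge\tau_{j-1}$ such that fewer than $f\beta_j$ arms are absent from $[\tau_{j-1},u]$, or $\infty$ if there is none. Since $\sum_{j\in[\nu]}\beta_j\le1/2$,
$$\text{if }\tau_\nu<\infty,\text{ at least }\nu(K-1)-f/2\text{ switches are made up to period }\tau_\nu.\tag{15}$$

**Lemma 7.** *If $\Gamma\ge16$, then $\mathcal R_d\ge c(f/K)z$ or $P_0(\tau_\nu\le t_\nu T)\ge1/2$. Here $P_0$ is the law under the zero matrix with $d$ rows.*

**Proof of Lemma 7.** Direct calculation gives
$$t_0=64^{\nu+1}f/B,\qquad t_\nu=64/\Gamma^2\le1/4,\qquad 2t_{j-1}\le t_j,\qquad\beta_j^3\,t_j/\sqrt{t_{j-1}}=\Gamma/64.$$
In particular $\tau_0\le t_0T$. If the second alternative fails, then for some $j\in[\nu]$,
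$$P_0(\tau_{j-1}\le t_{j-1}T,\ \tau_j>t_jT)\ge\beta_j.$$
On this event at least $f\beta_j$ arms are absent from $[\tau_{j-1},t_jT]$. Apply Lemma 6 with $\tau=\tau_{j-1}$, $t=t_{j-1}$, $t'=t_j$, $y=f\beta_j^2$ and $\Delta=c_1\sqrt{y/(Bt)}\le c_1$. It gives $\mathcal R_d\ge c_1fz/(1024K)$. □

**Proposition 1.** *(a) $\mathcal R_1\ge c\sqrt{K/B}$. (b) If $\phi$ makes at most $(\nu+1)(K-1)-f$ switches, then $\mathcal R_1\ge c(f/K)(f/B)^{\alpha_\nu}$.*

**Proof of Proposition 1.** (a) This is the standard bandit argument. Let $\mathbb E_k$ refer to the zero matrix with column $k$ raised, where $\Delta=c_1\sqrt{K/B}$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_k\frac{\mathbb E_kN_k}T\le\frac1K+\sqrt{\frac{C_1B\Delta^2}{2K}}\le\frac78.$$
Now use (13).

(b) If $\Gamma<16$, the claim follows from (a). Otherwise, by Lemma 7 we may assume $P_0(\tau_\nu\le t_\nu T)\ge1/2$. On this event, (15) leaves at most $K-1-f/2$ switches. So at least $f/2$ arms are absent from $[\tau_\nu,T]$. Apply Lemma 6 with $\tau=\tau_\nu$, $t=t_\nu$, $t'=1$, $y=f/4$ and $\Delta=c_1z/16$. □

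Proposition 1 does not charge for the switches of the final selling plan. To charge for them, we hide $h$ special arms, all of which an optimal solution needs. A policy must then pay for a second visit to each special arm, or else commit to it before it has seen the remaining arms.

**Proposition 2.** *Let $\phi\in\Phi[s]$, take $\nu$ and $g$ from (1), and put $f=g$. If $g\le2h$ and $\Gamma^2\ge256h$, then $\mathcal R_h\ge c_*(g/K)z$.*

**Proof of Proposition 2.** Take $d=h$. By Lemma 7 we may assume $P_0(\tau_\nu\le t_\nu T)\ge1/2$. Note that $t_\nu\le1/(4h)$. Put
$$u=\max\{1,\lfloor K/(2h)\rfloor\},\qquad\chi=1-uh/K>0,\qquad\Delta=c_*'z,$$
so that $Bt_\nu\Delta^2=64(c_*')^2g$.

If $K\ge4D^3$, then $gh\le u\le K$ and $\chi\ge1/2$. Otherwise $K$ and $1/\chi$ are bounded in terms of $m$. In either case we can choose $c_*'\le1/100$ so that
$$C_1Bt_\nu\Delta^2\le\frac\chi{200}\min\{g,\ u,\ K/h\}.\tag{16}$$

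*Step 1: hiding the special arms.* When $\tau_\nu\le t_\nu T$, list the arms in the order of their first posting in $[\tau_\nu,T]$, and append the remaining arms in order of index. Let $E$ be the event that $\tau_\nu\le t_\nu T$ and none of the last $u$ listed arms is special.

Choose $S$ uniformly at random, and let $P$ be the joint law of $S$ and the history under $M^S$. Define a second joint law $\tilde P$ by generating demand from the zero matrix before period $\min\{\tau_\nu,\lfloor t_\nu T\rfloor+1\}$, and from $M^S$ from that period on. Under $\tilde P$, the history before the change is independent of $S$. So (12) and (16) give
$$\mathrm{KL}(\tilde P\|P)\le C_1Bt_\nu\Delta^2\cdot\frac{2h}K\le\frac\chi8.$$

Under $\tilde P$, the event $\tau_\nu\le t_\nu T$ has probability at least $1/2$. On it, each new entry of the list depends on $S$ only through the columns of the arms already listed. Its column is therefore uniform among those not yet listed. So each position of the list is special with conditional probability $h/K$, and $\tilde P(E)\ge\chi/2$. By (14), $P(E)\ge\chi/8$. Fix an $S$ with $P_{M^S}(E)\ge\chi/8$.

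*Step 2: counting switches.* On $E$, at least one of the following holds.

- (i) None of the last $u$ listed arms is posted in $[\tau_\nu,T/(2h)]$.
- (ii) Some special arm is not posted after period $T/(2h)$.
- (iii) At least $g/2$ arms with zero column are absent from $[\tau_\nu,T]$.

Indeed, suppose (i) and (ii) both fail. Then within $[\tau_\nu,T]$ every special arm is posted both before and after some non-special arm, so it has at least two separate runs. If $a$ arms are absent from $[\tau_\nu,T]$, they all have zero columns, and this interval contains at least $K-a+h-1$ switches. By (1) and (15), it contains at most $K-1+h-g/2$. Hence $a\ge g/2$.

*Step 3: the loss in each case.* One of the three cases occurs together with $E$ with probability at least $\chi/24$.

- In case (i), apply Lemma 6 with $t'=1/(2h)$ and $y=u\chi/24$.
- In case (ii), $\mathcal L\ge\Delta/(4h)$ under $M^S$ itself.
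- In case (iii), apply Lemma 6 with $t'=1$ and $y=g\chi/48$.

Both applications use $\tau=\tau_\nu$ and $t=t_\nu$, and are justified by (16). Thus
$$\mathcal R_h\ge c\chi\Delta\min\Big\{\frac u{hK},\ \frac1h,\ \frac gK\Big\}.$$
If $K\ge4D^3$, the minimum equals $g/K$. Otherwise it is bounded below in terms of $m$. □

**Proof of Theorem 2.** Write $\Psi(B)=\Psi_1+\Psi_2$ for its two terms, and note that $\Psi_2\ge\sqrt{K/B}$. By Proposition 1(a) and Lemma 5, the regret is at least $B\mathcal R_1/2$ once $B_0$ is large enough.

By (1), $s\le(\nu+2)(K-1)-(K-h)$. Also $(K-h)/K$ is at least $1/(m+2)$, and at least $1/2$ if $K\ge4D^3$. So Proposition 1(b), with $\nu+1$ in place of $\nu$ and $f=K-h$, gives $\mathcal R_1\ge c_*\Psi_2$.

If $g>2h$, Proposition 1(b) with $f=g-h\ge g/2$ also gives $\mathcal R_1\ge c\Psi_1$, and we are done. We are likewise done if $\Psi_1\le C_*\sqrt{K/B}$, for a constant $C_*$ of our choice.

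In the remaining case, $g\le2h$ and $\Psi_1>C_*\sqrt{K/B}$. With $f=g$ we then have
$$\Gamma>C_*(K/g)^{3/2},\qquad D\sqrt B<\frac{D}{C_*\sqrt K}\,B\Psi_1.$$
Choose $C_*$ so large that Proposition 2 applies and the error term in Lemma 5 is at most half of the main term. An absolute $C_*$ suffices when $K\ge4D^3$, since then $K/g\ge h$ and $D\le\sqrt K$. The regret is then at least $c_*B\Psi_1$ as well. □

### 3.4. Implications

In the range of Theorem 2, consider the instances whose inventories all equal $B$ and whose value $J$ is $O(B)$. The minimax regret $R_s^*$ on this class satisfies
$$c_*\,B\Psi(B)\ \le\ R_s^*\ \le\ C\sqrt{D\log(KD)}\;B\Psi(B).$$
For fixed prices and a fixed consumption matrix, the condition $J=O(B)$ is automatic when every product uses some resource.

Extra switches are valuable even when they leave $\nu$ unchanged. Fix $m$, let $K\ge m+2$, and ignore the factor $\sqrt{\log K}$. The budgets $s=K+m$ and $s=2K+m-2$ both have $\nu=1$, and the earlier upper bound is the same for both. Their optimal regrets are, respectively,
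$$K^{1/3}B^{2/3}\qquad\text{and}\qquad B^{2/3}/K+K^{3/7}B^{4/7}.$$
For large $B$, the additional $K-2$ switches reduce regret by a factor of order $K^{4/3}$.

Finally, for $K\ge m+2$ the function $\Psi$ depends on $s$ and $m$ only through $s-m$. Simchi-Levi et al. (2019) found that one more resource offsets one switch in the exponent of $T$. Our bounds show that the same exchange holds for the order in $K$, and at inventory levels far below the horizon.
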